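\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\SPA}{\operatorname{SPA}}

\title{A Short Proof that a Second-Price Auction with Random Reserve\\ Minimizes Worst-Case Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers one item to $n$ buyers whose values are i.i.d.\ draws from an unknown distribution on $[0,1]$. Her regret is the expected highest value minus her expected revenue. Anunrojwong, Balseiro and Besbes proved that a second-price auction with an explicit random reserve minimizes worst-case regret among dominant-strategy incentive compatible, individually rational mechanisms, and they determined the minimax regret.

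We give an elementary, self-contained proof of their full theorem. It solves no differential equation and uses neither Myerson's payment formula nor virtual values. For the upper bound, we split the reserve distribution into powers of one function, apply the AM--GM inequality, and sum a geometric series. For the lower bound, we divide each buyer's utility by his value, after which the incentive constraints telescope. The same argument recovers their minimax results for mixtures of i.i.d.\ distributions, exchangeable affiliated distributions, exchangeable distributions, and arbitrary joint distributions on $[0,1]^n$.

\medskip\noindent
\textbf{Keywords}: robust mechanism design, minimax regret, random reserve price, isorevenue distribution.
\end{abstract}

\section{Introduction}

The optimal auction of Myerson~\cite{Myerson} is tuned to the distribution of the buyers' values. A seller who knows only an upper bound on these values needs another criterion. One choice is to minimize \emph{regret}, the expected gap between the highest value and the revenue, in the worst case over distributions.

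Anunrojwong, Balseiro and Besbes~\cite{ABB} solved this problem over dominant-strategy mechanisms, for one item and any number of i.i.d.\ buyers. The answer is a second-price auction with a random reserve. They obtain the distribution of the reserve by solving a differential equation, and they rule out better mechanisms by solving a Bayesian design problem. In this paper we show that both computations can be avoided.

\subsection{Summary of Main Contributions}

We reprove the main theorem of~\cite{ABB}, stated below as Theorem~\ref{thm:main}. The proof covers every $n\ge1$ and every marginal distribution on $[0,1]$, and it includes the formulas for the reserve and for the minimax regret.

\paragraph{The upper bound.}
Our main idea is to analyze the reserve one piece at a time. Put $w(t)=1-r/t$ for a parameter $r\in(0,1)$. A reserve whose CDF is proportional to $w^j$ satisfies a one-line estimate, in which the unknown distribution appears with coefficient $(n-1+j)w^{j-1}(1-w)$. If we weight this piece by $1/(n-1+j)$, the coefficients form a geometric series with sum $1$, and the unknown distribution cancels against the benchmark. This calculation produces the optimal reserve and proves its guarantee at the same time. It replaces the first-order condition, the differential equation and its solution, and the check that the stationary point is a global optimum.

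\paragraph{The lower bound.}
Under the isorevenue distribution, dividing a buyer's utility by his value exchanges the roles of money and allocation. Summing incentive constraints then bounds the expected \emph{payment} directly. We never express payments in terms of allocations, and we need not check that any mechanism is Bayesian optimal. One integration by parts shows that the upper bound, the lower bound and the formula of~\cite{ABB} are equal.

\paragraph{Dependent valuations.}
Independence enters the upper bound through a single linear inequality. The other four distribution classes of~\cite{ABB} therefore take only a few more lines (Section~\ref{sec:dep}).

\subsection{Related Work}

Bergemann and Schlag~\cite{BS} solved the one-buyer problem, and Ko\c{c}yi\u{g}it, Kuhn and Rujeerapaiboon~\cite{KKR} solved the problem with arbitrarily correlated buyers.

The closest work is~\cite{ABB}. The theorem, the mechanism, the worst-case distribution and the plan of bounding regret separately at each price level all come from that paper. Our use of AM--GM is a tangent-line form of their pointwise maximization. The series~\eqref{eq:series} also appears there, in Proposition~A-3, as a second formula for the solution of the differential equation. What we add is a proof that starts from the individual terms of this series.

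Bachrach, Chen, Talgam-Cohen, Yang and Zhang~\cite{BCTYZ} maximize worst-case revenue when the expected highest value is known. When their Lagrange multiplier equals $1$, the argument in their Section~3.1 gives the saddle point of~\cite{ABB} for $n\ge2$, and it is the most concise earlier route we know. Like~\cite{ABB}, it derives and solves the differential equation and then studies the sign of a derivative. It bounds the revenue of other mechanisms by the theory of virtual values. Theorem~\ref{thm:main} is also a special case of results for values in an interval $[a,b]$~\cite{ABB2} and for several units~\cite{A}. Those papers construct saddle points for more general problems; our step-by-step comparison is with \cite{ABB} and~\cite{BCTYZ}.

The inequality in Lemma~\ref{lem:one} is a known consequence of Myerson's formula (see \cite[Appendix~B]{ABB}), and only its derivation differs here. That derivation combines two standard devices: indexing buyers by quantile~\cite{BR} and adding incentive constraints along a chain of types~\cite{Rochet}. Viewing a random reserve as an additional bid is familiar from~\cite{DRY}.

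\section{Problem Formulation}

There is one item, and $n\ge1$ buyers have values $\bv\in[0,1]^n$. We write $v^{(1)}$ and $v^{(2)}$ for the highest and second-highest values, with $v^{(2)}=0$ if $n=1$.

\paragraph{Seller's problem.}
A mechanism $m$ consists of measurable allocation probabilities $x_i(\bv)\ge0$ with $\sum_i x_i(\bv)\le1$ and measurable expected payments $p_i(\bv)\in\mathbb{R}$. The class $\mathcal{M}$ consists of the mechanisms that are individually rational and dominant-strategy incentive compatible:
\[
v_i x_i(\bv)-p_i(\bv)\ \ge\ \max\{0,\ v_i x_i(v_i',\bv_{-i})-p_i(v_i',\bv_{-i})\}
\qquad\text{for all } i,\ \bv,\ v_i'.
\]
Payments are thus at most $1$, so their expectations are well defined. For a class $\mathcal{F}$ of joint distributions on $[0,1]^n$, let
\[
\Reg(m,\bF)=\E_{\bv\sim\bF}\Big[v^{(1)}-\sum_i p_i(\bv)\Big],
\qquad
\mathcal{R}_n^*(\mathcal{F})=\inf_{m\in\mathcal{M}}\ \sup_{\bF\in\mathcal{F}}\ \Reg(m,\bF).
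\]
We denote by $\mathcal{F}_{\rm iid}$ the class of all i.i.d.\ distributions on $[0,1]^n$.

\paragraph{Second-price auctions.}
The mechanism $\SPA(\Phi)\in\mathcal{M}$ draws a reserve $\rho$ from the CDF $\Phi$, independently of the bids. If $v^{(1)}\ge\rho$, a highest bidder receives the item and pays $\max(\rho,v^{(2)})$. Otherwise there is no sale.

\paragraph{Isorevenue distributions.}
For $r\in(0,1)$, let $F_r$ be the distribution of $r/\max(Q,r)$, where $Q$ is uniform on $[0,1]$. It is supported on $[r,1]$, has CDF $1-r/t$ for $r\le t<1$, and has an atom of mass $r$ at $1$.

\section{Minimax Regret for i.i.d.\ Valuations}

\begin{theorem}[Anunrojwong, Balseiro and Besbes~\cite{ABB}]\label{thm:main}
Let $n\ge1$. The equation
\begin{equation}\label{eq:r}
(1-r)^{n-1}+\log r+\sum_{k=1}^{n-1}\frac{(1-r)^k}{k}=0
\end{equation}
has exactly one solution $r\in(0,1)$, and $r<1/n$. The function
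\begin{equation}\label{eq:Phi}
\Phi_n(t)=\Big(\frac{t}{t-r}\Big)^{n-1}\log\frac{t}{r}-\sum_{k=1}^{n-1}\frac1k\Big(\frac{t}{t-r}\Big)^{n-1-k},\qquad r<t\le1,
\end{equation}
with $\Phi_n=0$ on $[0,r]$, is a CDF. The auction $\SPA(\Phi_n)$ minimizes worst-case regret against $\mathcal{F}_{\rm iid}$ among all mechanisms in $\mathcal{M}$, and
\begin{equation}\label{eq:value}
\mathcal{R}_n^*(\mathcal{F}_{\rm iid})=(1-r)^{n-1}-\int_r^1\Big(1-\frac rt\Big)^{n-1}dt .
\end{equation}
\end{theorem}

\subsection{Key Ideas}

The proof treats $\Phi_n$ as the following lottery. The seller draws an integer $j\ge1$ with probability $(1-r)^j/(n-1+j)$. She then draws $j$ independent fictitious bids from $F_r$, conditioned to be below $1$, and uses the highest as the reserve. Equation~\eqref{eq:r} says that these probabilities sum to $1$. We estimate the contribution of each $j$ separately in~\eqref{eq:term}, which shows where the denominators $n-1+j$ come from.

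For the lower bound, Nature draws the real values from $F_r$. The seller then earns at most the probability that some buyer has value $1$. This reduces to a statement about one buyer, which we prove first.

\subsection{Revenue from One Isorevenue Buyer}

\begin{lemma}\label{lem:one}
Let $r\in(0,1)$. Suppose that $x,p:[r,1]\to\mathbb{R}$ satisfy $vx(v)-p(v)\ge\max\{0,\,vx(v')-p(v')\}$ for all $v,v'$. Then $\E_{v\sim F_r}[p(v)]\le r\,x(1)$.
\end{lemma}

\begin{proof}
For $q\in[r,1]$, put $P(q)=p(r/q)$ and $U(q)=r\,x(r/q)-qP(q)$. Thus $U(q)\ge0$ is $q$ times the utility of a buyer with value $r/q$. This buyer does not gain by reporting $r/q'$, so
\[
U(q)-U(q')\ \ge\ (q'-q)\,P(q').
\]
Adding the same inequality with $q$ and $q'$ exchanged shows that $P$ is nonincreasing, hence Riemann integrable. Now sum the inequality over consecutive points $q<q'$ of a partition of $[r,1]$, and let the mesh tend to zero:
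\[
\int_r^1P(q)\,dq\ \le\ U(r)-U(1)\ \le\ U(r)\ =\ r\,x(1)-r\,p(1).
\]
The claim follows because $\E_{v\sim F_r}[p(v)]=r\,p(1)+\int_r^1P(q)\,dq$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $r\in(0,1)$ and $t\in[r,1]$, write
\[
w=w(t)=1-\frac rt,\qquad A(t)=\sum_{k\ge n}\frac{w^k}{k}.
\]
Note that $tw'=1-w$. Since $0\le w\le1-r<1$, the power series in this proof may be differentiated term by term. We abbreviate $\Phi_n$ to $\Phi$.

\paragraph{Step 1 (The reserve).}
Since $\log(t/r)=-\log(1-w)=\sum_{k\ge1}w^k/k$, formula~\eqref{eq:Phi} reads
\begin{equation}\label{eq:series}
\Phi(t)=\sum_{j\ge1}\frac{w^j}{n-1+j}.
\end{equation}
Likewise, \eqref{eq:r} reads $A(1)=(1-r)^{n-1}$, or equivalently $\sum_{j\ge1}(1-r)^j/(n-1+j)=1$. The last sum is continuous and strictly decreasing in $r$. It tends to infinity as $r\downarrow0$, and it is less than $(1-r)/(nr)$. So there is exactly one solution, and it is below $1/(n+1)$. Fix this $r$. By~\eqref{eq:series}, $\Phi$ increases smoothly from $\Phi(r)=0$ to $\Phi(1)=1$, so it is a CDF.

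\paragraph{Step 2 (Upper bound).}
Let $\bF$ be i.i.d.\ with marginal CDF $F$. The CDFs of $v^{(1)}$ and $v^{(2)}$ are $G=F^n$ and $H=nF^{n-1}-(n-1)F^n$. The AM--GM inequality $nwF^{n-1}\le w^n+(n-1)F^n$ gives
\begin{equation}\label{eq:key}
wH\ \le\ w^n+(n-1)(1-w)\,G\qquad\text{on }[r,1].
\end{equation}

The revenue of the auction is $\max(\rho,v^{(2)})-\rho\,\one\{v^{(1)}<\rho\}$. The first term has CDF $\Phi H$, so its mean is $1-\int_r^1\Phi H\,dt$. The subtracted term has mean $\int_r^1t\,\Phi'G\,dt$, because $\Pr(v^{(1)}<t)=G(t)$ for almost every $t$. Since $\E[v^{(1)}]=1-\int_0^1G\,dt$,
\begin{equation}\label{eq:regret}
\Reg(\SPA(\Phi),\bF)=\int_r^1\big(t\,\Phi'G+\Phi H\big)\,dt-\int_0^1G\,dt .
\end{equation}
The first integrand is linear in $\Phi$, so we bound it for each power $w^j$. With $k=n-1+j$, inequality~\eqref{eq:key} gives
\begin{equation}\label{eq:term}
t\,(w^j)'G+w^jH\ =\ w^{j-1}\big(j(1-w)G+wH\big)\ \le\ k\,w^{j-1}(1-w)\,G+w^k .
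\end{equation}
Divide by $k$ and sum over $j\ge1$. As $\sum_{j\ge1}w^{j-1}(1-w)=1$, we get $t\,\Phi'G+\Phi H\le G+A$. Hence
\begin{equation}\label{eq:upper}
\Reg(\SPA(\Phi),\bF)\ \le\ \int_r^1A\,dt .
\end{equation}

\paragraph{Step 3 (Lower bound).}
Let $\bF^*$ be i.i.d.\ with marginal $F_r$, and let $m\in\mathcal{M}$. Applying Lemma~\ref{lem:one} to buyer $i$ for each fixed $\bv_{-i}$ gives
$\E[p_i(\bv)]\le r\,\E[x_i(1,\bv_{-i})]=\E[x_i(\bv)\one\{v_i=1\}]$.
There is only one item, so expected revenue is at most $\Pr(v^{(1)}=1)=1-(1-r)^n$. Since $\E[v^{(1)}]=1-\int_r^1w^n\,dt$,
\begin{equation}\label{eq:lower}
\Reg(m,\bF^*)\ \ge\ (1-r)^n-\int_r^1w^n\,dt .
\end{equation}

\paragraph{Step 4 (The bounds agree).}
We have $A(r)=0$, $A(1)=(1-r)^{n-1}$ and $tA'=\sum_{k\ge n}w^{k-1}(1-w)=w^{n-1}$. For any constant $c$, integration by parts with the antiderivative $t-c$ gives
\[
\int_r^1A\,dt=(1-c)(1-r)^{n-1}-\int_r^1\Big(1-\frac ct\Big)w^{n-1}\,dt .
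\]
The left side is the upper bound~\eqref{eq:upper}. The right side is the lower bound~\eqref{eq:lower} when $c=r$, and it is the expression in~\eqref{eq:value} when $c=0$. This proves the theorem.\qed

\paragraph{Remark.}
The integral in~\eqref{eq:value} can be eliminated. The right side of~\eqref{eq:lower} equals $\int_r^1t\,(w^n)'\,dt=nr\int_r^1A'\,dt$, so
\[
\mathcal{R}_n^*(\mathcal{F}_{\rm iid})=nr(1-r)^{n-1}.
\]
This is the probability under $\bF^*$ that exactly one buyer has value $1$.

\section{Minimax Regret for Dependent Valuations}\label{sec:dep}

After establishing~\eqref{eq:key}, Step~2 uses neither independence nor the number of buyers. Thus~\eqref{eq:upper} holds for every joint distribution of values in $[0,1]$ whose two highest values satisfy~\eqref{eq:key}. This observation recovers the results of Section~4 of~\cite{ABB} on minimax regret.

Following Milgrom and Weber~\cite{MW}, a distribution is \emph{affiliated} if any two increasing events are nonnegatively correlated conditional on any sublattice of positive probability.

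\begin{proposition}[\cite{ABB}]
Let $\mathcal{F}$ be the class of mixtures of i.i.d.\ distributions on $[0,1]^n$, or the class of exchangeable affiliated distributions on $[0,1]^n$. Then $\SPA(\Phi_n)$ is minimax optimal in $\mathcal{M}$, and $\mathcal{R}_n^*(\mathcal{F})=\mathcal{R}_n^*(\mathcal{F}_{\rm iid})$.
\end{proposition}

\begin{proof}
Both classes contain $\bF^*$, so it suffices to verify~\eqref{eq:key}. That inequality is affine in $(G,H)$ and therefore passes to mixtures.

For an exchangeable affiliated distribution, fix $t$ and put $a_k=\Pr(v_1,\dots,v_k\le t)$, with $a_0=1$, and $z=a_n^{1/n}$. We claim that $a_{n-1}\le z^{n-1}$. We may assume that $n\ge2$ and $a_{n-1}>0$. For $1\le k<n$, condition on the sublattice $\{v_1,\dots,v_{k-1}\le t\}$. The events $\{v_k>t\}$ and $\{v_{k+1}>t\}$ are nonnegatively correlated, and hence so are their complements. By exchangeability, $a_{k+1}a_{k-1}\ge a_k^2$. The ratios $a_k/a_{k-1}$ are therefore nondecreasing, and multiplying the first $n-1$ of them gives $a_{n-1}\le(a_n/a_{n-1})^{n-1}$. This is the claim.

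Now $G(t)=z^n$ and $H(t)=a_n+n(a_{n-1}-a_n)\le nz^{n-1}-(n-1)z^n$. AM--GM gives~\eqref{eq:key} as before, with $z$ in place of $F(t)$.
\end{proof}

\begin{proposition}[\cite{KKR,ABB}]
Let $\mathcal{F}$ be the class of exchangeable distributions on $[0,1]^n$, or the class of all distributions on $[0,1]^n$. Then $\SPA(\Phi_1)$ is minimax optimal in $\mathcal{M}$, and $\mathcal{R}_n^*(\mathcal{F})=1/e$.
\end{proposition}

\begin{proof}
For the reserve $\Phi_1$ we have $r=1/e$, and~\eqref{eq:key} with $1$ in place of $n$ reads $wH\le w$. This always holds, so Steps~2 and~4 bound the regret of $\SPA(\Phi_1)$ by $1/e$.

Conversely, give one uniformly chosen buyer a value drawn from $F_{1/e}$, and give the others value $0$. This distribution is exchangeable, and $\E[v^{(1)}]=2/e$. Under any $m\in\mathcal{M}$, buyers with value $0$ pay at most $0$. The chosen buyer pays at most $1/e$ in expectation, by Lemma~\ref{lem:one}. The regret is therefore at least $1/e$.
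\end{proof}

\section{Conclusion}

The theorem of Anunrojwong, Balseiro and Besbes follows from AM--GM, a geometric series, a telescoping sum and an integration by parts. The optimal reserve is the highest of a random number of fictitious isorevenue bids, with probabilities chosen so that the unknown distribution cancels from the bound. We leave open whether the thresholds of the pooling and multi-unit auctions in \cite{ABB2,A} can be analyzed term by term in the same way.

\end{document}
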